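\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{\bf A Rank Condition for Graph-Independent Static Synchronization\\
of Identical Linear Agents from Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the static synchronization of identical continuous-time linear agents from a full-rank input-state record with energy-bounded noise. First, we give a rank-constrained matrix inequality of single-agent size. Each solution yields one gain that, up to a scalar coupling strength, synchronizes every system consistent with the data on every directed graph in which the leader reaches all followers. The condition is also necessary, already for undirected paths, if the agents share their gain and a common quadratic Lyapunov function is required with an arbitrarily small margin in the noise bound. Then, we show how to solve it. For single-input agents, two linear matrix inequality problems and one Riccati equation decide it exactly. For any number of inputs, we construct a solution whenever one agent can be quadratically stabilized under a noise bound enlarged by an explicit factor. This factor depends only on the agent dimensions and on the correlation between the input and state data. For one input, its growth with the state dimension is of optimal order.
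\end{abstract}

\section{INTRODUCTION}

In the synchronization problem, a group of agents must follow a leader while each of them measures only its deviation from its neighbors. For identical linear agents with a known model, the design separates into two parts. A Riccati equation of the size of one agent gives a feedback gain, and the graph enters only through a scalar coupling strength \cite{ZLD}. This is possible because the Riccati gain remains stabilizing after multiplication by any complex number with large enough real part.

When no model is available, controllers can be computed from measured trajectories \cite{DPT,LM22}. Noisy measurements determine only a set of models, all of which must be stabilized. For a single system, quadratic stabilization of this set is characterized by a linear matrix inequality (LMI) \cite{WCM,BDT}. Since the input matrix is uncertain too, the resulting gain need not have the margins on which the separation above relies.

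Several data-based methods exist for networks. Lopez and M\"uller \cite[Theorem~2]{LM24} obtain static gains for identical continuous-time agents. Their method needs exact data and the whole graph, and it solves LMIs of the size of the network with a block diagonal Lyapunov matrix. They leave robustness to noise for future work. Li and Camlibel \cite{LC} give necessary and sufficient conditions in discrete time, for exact data and a given interconnection with real spectrum, and they name noisy data and unknown topologies as open directions. Chang, Jiao and Li \cite[Theorem~4]{CJL} allow noise in discrete time. Their LMI is sufficient, depends on the ratio of the extreme graph eigenvalues, and uses one Lyapunov matrix for all of them. Noisy data are also treated in \cite{Liu}, by means of dynamic internal-model controllers. In the model-based literature, the closest results are sufficient LMIs for sliding surfaces under uncertain state and input matrices \cite{Choi}.

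In this paper, we determine when noisy data of full rank still allow the gain to be designed independently of the graph. The answer is the single-agent LMI with two changes: the Lyapunov matrix $P$ may be singular, and the ranks of $P$ and of the gain variable $F$ add up to at most the state dimension $n$. Theorem~\ref{thmmain} shows that this condition gives one gain for all directed graphs rooted at the leader. It also shows that the condition is necessary for quadratic synchronization of all undirected paths with some margin in the noise bound, even if the shared gain is redesigned for each path. Theorem~\ref{thmsingle} decides the condition for single-input agents. For $m$ inputs, Theorem~\ref{thmmulti} solves it at the price of a factor $(4n^2+1)^m$, times a data correlation term, in the noise energy. The benchmark for this factor is any quadratically synchronizing static design on any graph, including designs with a different gain for each agent.

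For exact data, our results give the static controllers of \cite[Theorem~2]{LM24} without any LMI that involves the graph. For noisy data, they cannot be reached by making the LMIs of \cite{LM24} robust. If $m<n$ and the set of consistent models has interior points and contains an exponentially unstable one, then block diagonal Lyapunov matrices fail on large complete graphs, however small the noise is (Proposition~\ref{propfail}). The heterogeneous problem of \cite{LM24} is not considered here.

Section~\ref{secprel} collects known results and states the problem. The rank condition is derived in Section~\ref{secmain} and solved in Section~\ref{secsolve}. Section~\ref{secex} contains two examples, and Section~\ref{secconc} closes the paper.

\section{PRELIMINARIES}
\label{secprel}

\subsection{Notation and standard facts}

We write $\He(A)=A+A^\top$. The relations $P\succ0$ and $P\succeq0$ include the symmetry of $P$. The symbol $\|\cdot\|$ stands for the Euclidean and spectral norms, $A^+$ for the pseudoinverse, $\one$ for a vector of ones, and $\diag$ for a diagonal or block diagonal matrix. We use four known facts.

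\begin{itemize}
\item[(F1)] \emph{Petersen's lemma} \cite{Pet,BDT}. For symmetric $C$, we have $C+\He(E\Delta G)\prec0$ for all real $\Delta$ with $\|\Delta\|\le1$ if and only if $C+\tau^{-1}EE^\top+\tau G^\top G\prec0$ for some $\tau>0$.

\item[(F2)] \emph{Riccati equation} \cite{ZDG}. If $Q\succ0$ and $R\succeq0$, then $\He(AZ)-ZQZ+R=0$ has a solution $Z\succeq0$. If $R\succ0$, then $A-ZQ$ is Hurwitz.

\item[(F3)] \emph{Bounded real lemma} \cite{ZDG}. If $A$ is Hurwitz and $\|C(sI-A)^{-1}B\|_\infty<a$, then $\He(AP)+BB^\top+a^{-2}PC^\top CP\prec0$ for some $P\succ0$.

\item[(F4)] \emph{Hankel bound} \cite{Glo}. If $A\in\R^{n\times n}$ is Hurwitz, then $\|C(sI-A)^{-1}B\|_\infty$ is at most twice the sum of the Hankel singular values. Its square is thus at most $4n^2\lambda_{\max}(W_oW_c)$, where $W_o$ and $W_c$ are the observability and controllability Gramians.
\end{itemize}

\subsection{Data-based representation and control with noise}

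Consider an unknown system $\dot x=Ax+Bu$ with $x\in\R^n$ and $u\in\R^m$. We store $M$ samples of its state, state derivative and input as the columns of $X$, $\dot X$ and $U$. They satisfy
\[
\dot X=AX+BU+W,\qquad WW^\top\preceq\Theta,
\]
where $\Theta\succeq0$ is known. The unknown matrix $W$ contains the disturbances during the experiment and the errors in the derivatives. The systems consistent with the data form the set
\[
\Sigma(\Theta)=\bigl\{(A,B):\ (\dot X-AX-BU)(\dot X-AX-BU)^\top\preceq\Theta\bigr\}.
\]

\begin{assum}
\label{assdata}
The matrix $D=[X^\top\ \ U^\top]^\top$ has full row rank, and $\Sigma(\Theta)$ is nonempty.
\end{assum}

For a controllable system without noise, the persistently exciting inputs of \cite{LM22} guarantee this assumption. Let $[\hat A\ \ \hat B]=\dot XD^+$, $\hat W=\dot X(I-D^+D)$, $\Phi=(DD^\top)^{-1}$ and $S=\Theta-\hat W\hat W^\top$. Since $\hat WD^\top=0$, we have $S\succeq0$, and $\Sigma(\Theta)$ consists of the pairs
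\begin{equation}
[A\ \ B]=[\hat A\ \ \hat B]+S^{1/2}\Delta\Phi^{1/2},\qquad\|\Delta\|\le1.
\label{ellipsoid}
\end{equation}

We work with the following conditions on $\Lambda\in\R^{M\times n}$, which are LMIs after taking a Schur complement:
\begin{subequations}
\label{lmi}
\begin{gather}
X\Lambda\succeq0,\label{lmi1}\\
\He(\dot X\Lambda)+\Lambda^\top\Lambda+\Theta\prec0.\label{lmi2}
\end{gather}
\end{subequations}
For symmetric $P\in\R^{n\times n}$ and $F\in\R^{m\times n}$, put $G=[P\ \ F^\top]^\top$ and
\[
\mS(P,F)=\hat W\hat W^\top-\He(\hat AP+\hat BF)-G^\top\Phi G.
\]
The next lemma restates the stabilization result of \cite{BDT} without requiring $P$ to be definite.

\begin{lem}
\label{lemdata}
Let Assumption~\ref{assdata} hold and let $P$ be symmetric.
\begin{itemize}
\item[(i)] $\mS(P,F)\succ\Theta$ if and only if \eqref{lmi2} has a solution with $X\Lambda=P$ and $U\Lambda=F$.
\item[(ii)] $\He(AP+BF)\prec0$ for all $(A,B)\in\Sigma(\Theta)$ if and only if $\mS(\tau P,\tau F)\succ\Theta$ for some $\tau>0$.
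\end{itemize}
\end{lem}
\begin{proof}
The solutions of $D\Lambda=G$ are $\Lambda=D^+G+\Lambda_0$ with $D\Lambda_0=0$. They satisfy
\[
\He(\dot X\Lambda)+\Lambda^\top\Lambda=-\mS(P,F)+(\Lambda_0+\hat W^\top)^\top(\Lambda_0+\hat W^\top).
\]
As $\Lambda_0=-\hat W^\top$ is admissible, (i) follows. Statement (ii) is (F1) applied to \eqref{ellipsoid}.
\end{proof}

Moreover, if $P=X\Lambda$ and $F=U\Lambda$, then every $(A,B)\in\Sigma(\Theta)$ satisfies
\begin{equation}
\He(AP+BF)=\He\bigl((\dot X-W)\Lambda\bigr)\preceq\He(\dot X\Lambda)+\Lambda^\top\Lambda+\Theta.
\label{margin}
\end{equation}

\subsection{Graph theory definitions}

There are $N$ followers. The weight $a_{ij}\ge0$ is positive when follower $i$ receives the state of follower $j\ne i$, and the pinning gain $g_i\ge0$ is positive when it receives the state of the leader. With $\mathcal L$ the Laplacian of the weights $a_{ij}$, let $H=\mathcal L+\diag(g_1,\ldots,g_N)$. The graph is undirected if $a_{ij}=a_{ji}$ for all $i,j$.

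\begin{assum}
\label{assgraph}
There is a directed path from the leader to each follower.
\end{assum}

Under this assumption, $H$ is a nonsingular M-matrix. Hence the smallest real part $\lambda_H$ of its eigenvalues is positive. By the \emph{path} with $N$ followers we mean the graph with $a_{i,i+1}=a_{i+1,i}=1$, $g_1=1$, and all other weights zero. Its matrix $H$ has the eigenvalues
\begin{equation}
\lambda_j=4\sin^2\frac{(2j-1)\pi}{4N+2},\qquad j=1,\ldots,N.
\label{patheig}
\end{equation}

\subsection{The synchronization problem}

The followers $\dot x_i=Ax_i+Bu_i$ and the leader $\dot x_0=Ax_0$ share the unknown model. As in \cite{LM24}, we use the static protocol
\[
u_i=-K_i\delta_i,\qquad \delta_i=\sum_{j=1}^Na_{ij}(x_i-x_j)+g_i(x_i-x_0).
\]
The stacked errors obey $\dot\delta=A_c\delta$ with
\[
A_c=I_N\otimes A-(H\otimes B)\diag(K_1,\ldots,K_N).
\]
Since $H$ is invertible, $x_i-x_0\to0$ for all $i$ and all initial states exactly when $A_c$ is Hurwitz.

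\begin{defn}
\label{defsync}
The gains $K_i$ \emph{synchronize} $\Sigma(\Theta)$ on a graph if $A_c$ is Hurwitz for all $(A,B)\in\Sigma(\Theta)$. They do so \emph{quadratically} if one matrix $\mathbf P\succ0$ satisfies $\He(A_c\mathbf P)\prec0$ for all $(A,B)\in\Sigma(\Theta)$. We speak of a \emph{shared gain} if all $K_i$ are equal.
\end{defn}

For a shared gain $K$, triangularizing $H$ shows that $A_c$ is Hurwitz if and only if $A-\lambda BK$ is Hurwitz for each eigenvalue $\lambda$ of $H$.

\begin{prob}
\label{pr}
Find from the data a matrix $K$ such that, on every graph satisfying Assumption~\ref{assgraph} and for every $c\ge1/\lambda_H$, the shared gain $cK$ synchronizes $\Sigma(\Theta)$.
\end{prob}

If $A$ is exponentially unstable, the scalar $c$ is needed even with a known model, because the weights may be arbitrarily small.

\section{DATA-BASED SYNCHRONIZATION ON ALL ROOTED GRAPHS}
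\label{secmain}

We first explain why the Lyapunov structure used for exact data has to be abandoned. We then construct a gain from a singular Lyapunov matrix and prove the converse.

\subsection{A limitation of block diagonal Lyapunov matrices}

The LMIs in \cite[Theorem~2]{LM24} search for gains $K_i$ together with a block diagonal $\mathbf P$. They are always feasible for a controllable pair and exact data. This property does not survive noise.

\begin{prop}
\label{propfail}
Let $m<n$. Suppose that $\Sigma(\Theta)$ has nonempty interior and contains a pair whose matrix $A$ has an eigenvalue with positive real part. Consider the complete graph with all weights and pinning gains equal to one. For all large $N$, no gains $K_i$ synchronize $\Sigma(\Theta)$ quadratically with $\mathbf P=\diag(P_1,\ldots,P_N)$, $P_i\in\R^{n\times n}$.
\end{prop}
\begin{proof}
We first claim that a nonzero matrix $G$ with $\He([A\ \ B]G)\preceq0$ on $\Sigma(\Theta)$ is injective. If $G\xi=0$ with $\xi\ne0$, then semidefiniteness gives $G^\top[A\ \ B]^\top\xi=0$ on $\Sigma(\Theta)$. The vectors $[A\ \ B]^\top\xi$ cover an open set, so $G=0$. This proves the claim.

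Suppose that the gains exist for infinitely many $N$. The inequality $\He(A_c\mathbf P)\prec0$ is linear in the pairs $(P_i,-K_iP_i)$ and invariant under permutations of the followers. After averaging over the permutations, all pairs equal one pair $(P^N,F^N)$ with $P^N\succ0$. The matrix $H=(N+1)I-\one\one^\top$ has the eigenvalues $1$ and $N+1$. Thus
\[
\He(AP^N+\lambda BF^N)\prec0\quad\text{on }\Sigma(\Theta),\qquad\lambda\in\{1,N+1\}.
\]
Scale $(P^N,(N+1)F^N)$ to norm one and let $(P,F)$ be a limit point. Then $P\succeq0$, and both $\He(AP+BF)\preceq0$ and $\He(AP)\preceq0$ hold on $\Sigma(\Theta)$. The claim applied to the first inequality gives $P\ne0$, because $m<n$. Applied to the second one, it gives $P\succ0$. But then no consistent $A$ has an eigenvalue with positive real part, a contradiction.
\end{proof}

\subsection{Construction of a graph-independent gain}

We add to \eqref{lmi} the \emph{rank condition}
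\begin{equation}
\rank(X\Lambda)+\rank(U\Lambda)\le n.
\label{rank}
\end{equation}
It describes a limit of feedback laws in which each input direction has either infinite gain or zero gain. Such a limit does not change when it is multiplied by an eigenvalue of $H$.

To return to finite gains on directed graphs, we need the fast part of the loop to have real eigenvalues for every consistent system. We achieve this with a quantitative form of the diagonal scaling of Fisher and Fuller \cite{FF}.

\begin{lem}
\label{lemff}
Let $C\in\R^{r\times r}$ satisfy $\He(C)\succeq2I$ and $\|C\|\le\kappa$. Put
\begin{equation}
\epsilon=(1+\kappa)^{-4r},\qquad E=\diag(1,\epsilon,\ldots,\epsilon^{r-1}).
\label{eps}
\end{equation}
Then $CE$ has $r$ real eigenvalues, each of which is at least $\epsilon^r$, and any two of which differ by at least $\epsilon^r$.
\end{lem}
\begin{proof}
The eigenvalues of a principal submatrix of $C$ have real part at least $1$ and modulus at most $\kappa$. Hence the principal minors of order $k$ lie in $[1,\kappa^k]$, and
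\[
\det(sI-CE)=\sum_{k=0}^r(-1)^kp_k\,\epsilon^{k(k-1)/2}s^{r-k},\qquad1\le p_k\le\binom rk\kappa^k.
\]
Set $s=\epsilon^{j-h}$ with $j\in\{0,\ldots,r\}$ and $h\in[\frac14,\frac34]$. For $k\ne j$, the exponent of $\epsilon$ in term $k$ exceeds that in term $j$ by
\[
\tfrac12(k-j)^2+(k-j)(h-\tfrac12)\ge\tfrac14.
\]
Since $\epsilon^{1/4}\sum_{k\ne j}p_k<1\le p_j$, the polynomial has the sign $(-1)^j$ on $[\epsilon^{j-1/4},\epsilon^{j-3/4}]$. These $r+1$ intervals are disjoint, lie in $[\epsilon^r,\infty)$, and have length at least $\epsilon^r$. Each of the $r$ gaps between them contains a root.
\end{proof}

Let $\Lambda$ satisfy \eqref{lmi} and \eqref{rank}, and put $P=X\Lambda$, $F=U\Lambda$. By \eqref{margin}, the kernels of $P$ and $F$ intersect trivially. By \eqref{rank}, it follows that $\R^n=\ker F\oplus\ker P$. Let $r=\dim\ker P$. Choose $T=[T_1\ \ T_2]$, where $T_1$ is a basis of $\ker F$ with $T_1^\top PT_1=I$, and $T_2$ is a basis of $\ker P$. For $(A,B)\in\Sigma(\Theta)$, write
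\[
\bar A=T^\top AT^{-\top}=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad
\bar B=-T^\top BFT_2=\begin{bmatrix}B_1\\B_2\end{bmatrix}.
\]
Select $\alpha>0$ and $\kappa\ge1$ such that
\[
T^\top\bigl(\He(\dot X\Lambda)+\Lambda^\top\Lambda+\Theta\bigr)T\preceq-2\alpha I,\qquad
\|\bar A\|,\|\bar B\|\le\alpha\kappa\ \text{ on }\Sigma(\Theta).
\]
Both numbers can be computed from the data, since $\|[A\ \ B]\|\le(\|\dot X\|+\|\Theta\|^{1/2})\|D^+\|$. If $r=0$, let $K=0$. Otherwise, take $\epsilon$ and $E$ from \eqref{eps} and let
\begin{equation}
K=-\alpha\gamma\,FT_2ET_2^\top,\qquad\gamma=3\beta^2\epsilon^{-r},\qquad\beta=r(1+\kappa)^3(2\kappa\epsilon^{-r})^{r-1}.
\label{gain}
\end{equation}
These constants are not optimized. They affect the size of the gain, but not the admissible noise. The next proof uses the classical slow-fast coordinates of high-gain feedback \cite{YKU}.

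\begin{lem}
\label{lemgain}
Let Assumption~\ref{assdata} hold, let $\Lambda$ satisfy \eqref{lmi} and \eqref{rank}, and let $K$ be as above.
\begin{itemize}
\item[(i)] For all $(A,B)\in\Sigma(\Theta)$ and all $\lambda\in\mathbb C$ with $\re\lambda\ge1$, the eigenvalues of $A-\lambda BK$ have real part at most $-\alpha/2$.
\item[(ii)] For each real $\lambda\ge1$, there is $P_\lambda\succ0$ such that $\He((A-\lambda BK)P_\lambda)\prec0$ for all $(A,B)\in\Sigma(\Theta)$.
\end{itemize}
\end{lem}
\begin{proof}
After dividing $\bar A$ and $\bar B$ by $\alpha$, we may assume $\alpha=1$. Since $T^\top PT=\diag(I,0)$, inequality \eqref{margin} gives
\begin{equation}
\He(\Xi)\preceq-2I,\qquad
\Xi:=T^\top(AP+BF)T=\begin{bmatrix}A_{11}&-B_1\\A_{21}&-B_2\end{bmatrix}.
\label{xi}
\end{equation}
If $r=0$, then $\bar A=\Xi$ and both claims follow. Let $r\ge1$, and note that
\[
A_\lambda:=T^\top(A-\lambda BK)T^{-\top}=\bar A-\lambda\gamma\bar BE\,[0\ \ I_r].
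\]

(i) By \eqref{xi}, $\He(B_2)\succeq2I$, and so $\|B_2^{-1}\|\le1$. By Lemma~\ref{lemff}, $B_2E=R\Gamma R^{-1}$, where $\Gamma=\diag(\nu_1,\ldots,\nu_r)\succeq\epsilon^rI$ and $R$ is real with unit columns. The norm of row $j$ of $R^{-1}$ equals that of the spectral projector $\prod_{l\ne j}(B_2E-\nu_lI)/(\nu_j-\nu_l)$. Therefore $\|R\|\le\sqrt r$ and $\|R^{-1}\|\le\sqrt r\,(2\kappa\epsilon^{-r})^{r-1}$. Define
\[
J=\begin{bmatrix}I&0\\0&R^{-1}\end{bmatrix}\begin{bmatrix}I&-B_1B_2^{-1}\\0&I\end{bmatrix},\qquad\tilde A=J\bar AJ^{-1}.
\]
Then $\|\tilde A\|\le\beta$ and
\[
JA_\lambda J^{-1}=\tilde A-\lambda\gamma\diag(0,\Gamma),\qquad\tilde A_{11}=A_{11}-B_1B_2^{-1}A_{21}.
\]
The matrix $\Xi$ maps $(\eta,B_2^{-1}A_{21}\eta)$ to $(\tilde A_{11}\eta,0)$, so \eqref{xi} implies $\He(\tilde A_{11})\preceq-2I$. For any complex vector $v=(\eta,\sigma)$, we obtain
\[
\re\bigl(v^*JA_\lambda J^{-1}v\bigr)\le-\|\eta\|^2+2\beta\|\eta\|\|\sigma\|+(\beta-3\beta^2)\|\sigma\|^2\le-\tfrac12\|v\|^2,
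\]
where the last step uses $\beta\ge8$. Taking $v$ to be an eigenvector proves (i).

(ii) The matrix $\bar P_\lambda=\diag(I,(\lambda\gamma E)^{-1})\succ0$ does not depend on $(A,B)$, and
\[
A_\lambda\bar P_\lambda=\Xi+\bar A\diag\bigl(0,(\lambda\gamma E)^{-1}\bigr).
\]
The last term has norm at most $\kappa/(\gamma\epsilon^{r-1})<1$. By \eqref{xi}, $P_\lambda=T^{-\top}\bar P_\lambda T^{-1}$ has the required property.
\end{proof}

Proposition~\ref{propfail} does not apply to this construction, because $P_\lambda$ varies with $\lambda$.

\subsection{A necessary and sufficient condition}

We can now state the main result. No structure is imposed on the Lyapunov matrix $\mathbf P$ in statement (b).

\begin{thm}
\label{thmmain}
Under Assumption~\ref{assdata}, the following statements are equivalent.
\begin{itemize}
\item[(a)] There is a matrix $\Lambda$ that satisfies \eqref{lmi} and \eqref{rank}.
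\item[(b)] There is $\Theta'\succ\Theta$ such that, for every $N$, some shared gain, which may depend on $N$, synchronizes $\Sigma(\Theta')$ quadratically on the path with $N$ followers.
\item[(c)] There are $\Theta'\succ\Theta$ and one matrix $K$ such that, on every graph satisfying Assumption~\ref{assgraph} and for every $c\ge1/\lambda_H$, the shared gain $cK$ synchronizes $\Sigma(\Theta')$, and does so quadratically if the graph is undirected.
\end{itemize}
If (a) holds, then the gain \eqref{gain}, or $K=0$ when $X\Lambda\succ0$, solves Problem~\ref{pr}.
\end{thm}
\begin{proof}
The last sentence follows from Lemma~\ref{lemgain}(i), and (c) clearly implies (b).

Suppose that (a) holds. As \eqref{lmi2} is strict, it remains true for some $\Theta'\succ\Theta$. Apply Lemma~\ref{lemgain} with this bound. Part (i) gives synchronization on every graph in (c). If the graph is undirected, write $H=O\diag(\lambda_1,\ldots,\lambda_N)O^\top$ with $O$ orthogonal. By part (ii),
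\[
\mathbf P=(O\otimes I)\diag(P_{c\lambda_1},\ldots,P_{c\lambda_N})(O\otimes I)^\top
\]
is a common Lyapunov matrix. This proves (c).

Suppose now that (b) holds, and fix an integer $k\ge2$. By \eqref{patheig}, $\lambda_j/\lambda_i\to(2j-1)^2/(2i-1)^2$ as $N\to\infty$. Hence some path has $m+1$ eigenvalues whose consecutive ratios exceed $k^2$. For these eigenvalues $\lambda$, the intervals $[1/(k\lambda),k/\lambda]$ are disjoint. The shared gain $K$ of this path has at most $m$ singular values, so one of the intervals contains none of them. For the corresponding $\lambda$, the matrix $L_k=\lambda K$ has no singular value in $[1/k,k]$.

Let $v$ be a real unit eigenvector of $H$ for $\lambda$. Multiply $\He(A_c\mathbf P)\prec0$ by $v^\top\otimes I$ from the left and by $v\otimes I$ from the right. This gives
\[
\He\bigl((A-BL_k)P_k\bigr)\prec0\quad\text{on }\Sigma(\Theta'),\qquad P_k=(v^\top\otimes I)\mathbf P(v\otimes I)\succ0.
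\]
By Lemma~\ref{lemdata}(ii), we can rescale $P_k$ so that $\mS(P_k,F_k)\succ\Theta'$, where $F_k=-L_kP_k$. Because $\Phi\succ0$, the pairs satisfying this inequality form a bounded set. Pass to a subsequence along which $(P_k,F_k)\to(P,F)$ and the number $r$ of singular values of $L_k$ above $k$ is constant. Then $P\succeq0$ and $\mS(P,F)\succeq\Theta'\succ\Theta$.

It remains to bound the ranks. Let $\Pi_k$ be the orthogonal projector onto the span of the right singular vectors of $L_k$ for those $r$ singular values. Then
\[
\|\Pi_kP_k\|\le\|F_k\|/k\to0,\qquad\|L_k(I-\Pi_k)P_k\|\le\|P_k\|/k\to0.
\]
Thus $P$ is the limit of the matrices $(I-\Pi_k)P_k$, whose rank is at most $n-r$. Likewise, $F$ is the limit of the matrices $-L_k\Pi_kP_k$, whose rank is at most $r$. Hence $\rank P+\rank F\le n$, and Lemma~\ref{lemdata}(i) gives (a).
\end{proof}

The constraint \eqref{rank} is not convex. The following section shows how to handle it.

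\section{SOLUTION OF THE RANK CONDITION}
\label{secsolve}

\subsection{An exact test for single-input agents}

Let $Q=(XX^\top)^{-1}$. For symmetric $P$, define
\[
A_P=(P+\dot XX^\top)Q,\qquad\mR(P)=(P+\dot XX^\top)Q(P+X\dot X^\top)-\dot X\dot X^\top+\Theta.
\]

\begin{thm}
\label{thmsingle}
Let Assumption~\ref{assdata} hold and let $m=1$. If \eqref{lmi} is feasible, then the Riccati equation $\mR(P)=0$ has a symmetric solution $P_-$ with $A_{P_-}$ Hurwitz. The statements of Theorem~\ref{thmmain} hold if and only if
\begin{itemize}
\item[(i)] \eqref{lmi} has a solution with $U\Lambda=0$, or
\item[(ii)] \eqref{lmi} is feasible and $P_-$ has a negative eigenvalue.
\end{itemize}
\end{thm}
\begin{proof}
The left-hand side of \eqref{lmi2} equals $(\Lambda+\dot X^\top)^\top(\Lambda+\dot X^\top)-\dot X\dot X^\top+\Theta$. Subject to $X\Lambda=P$, its least value in the semidefinite order is $\mR(P)$, attained at $\Lambda=X^+(P+X\dot X^\top)-\dot X^\top$. For $m=1$, condition \eqref{rank} says that $U\Lambda=0$ or $X\Lambda$ is singular. Apart from the existence of $P_-$, we must therefore show that (ii) holds if and only if $\mR(P')\prec0$ for some singular $P'\succeq0$.

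For symmetric $P$ and $Z$,
\begin{equation}
\mR(P+Z)=\mR(P)+\He(A_PZ)+ZQZ.
\label{expand}
\end{equation}
Let $P\succeq0$ satisfy $\mR(P)\prec0$. By (F2), the equation $\He(A_PZ)-ZQZ-\mR(P)=0$ has a solution with $A_P-ZQ$ Hurwitz. By \eqref{expand}, $P_-=P-Z$ is as claimed.

If $\mR(P')\prec0$, then \eqref{expand} at $P_-$ gives $\He(A_{P_-}(P'-P_-))\prec0$, and so $P'\succ P_-$. If $P'$ is singular, then $P_-$ has a negative eigenvalue. Conversely, let $P_-$ have a negative eigenvalue, and let $t$ be the smallest number in $[0,1]$ with $P'=tP+(1-t)P_-\succeq0$. Then $t>0$ and $P'$ is singular. Convexity of $\mR$ gives $\mR(P')\preceq t\mR(P)\prec0$.
\end{proof}

The proof is constructive. In case (ii), it suffices to move from any solution of \eqref{lmi} toward $P_-$ until the Lyapunov matrix becomes singular.

\subsection{A rank reduction for multi-input agents}

With several inputs, we repeat a step of this kind. Each step either enlarges the kernel of $P$, or shows that the remaining input directions can be left unused. For fixed $A\in\R^{n\times n}$ and $Q\succ0$, define
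\[
\mN_B(P)=BB^\top-\He(AP)-PQP,
\]
which is a concave function of the symmetric matrix $P$.

\begin{lem}
\label{lemreduce}
Let $B\in\R^{n\times m}$, $P\succeq0$ and $\mN_B(P)\succ0$, and put $\theta=1/(4n^2+1)$. Then there are $P'\succeq0$ and an orthogonal projector $\Pi\in\R^{m\times m}$ such that
\[
\rank P'+\rank\Pi\le n,\qquad\mN_{B\Pi}(P')\succeq\theta^m\mN_B(P).
\]
\end{lem}
\begin{proof}
Let $r=\dim\ker P$. Since $\mN_B(P)\succ0$, the map $B^\top$ is injective on $\ker P$, and so $r\le m$. We prove the claim with the factor $\theta^{m-r}$ by downward induction on $r$. Let $\Pi$ be the orthogonal projector onto $B^\top\ker P$, which has rank $r$. If $r=m$ or $r=n$, then $B\Pi=B$ and we take $P'=P$.

Otherwise, let $T_2$ be a basis of $\ker P$ with $T_2^\top BB^\top T_2=I$, let $T_1$ be a basis of $\ker(T_2^\top BB^\top)$, and put $T=[T_1\ \ T_2]$. Replacing $(A,B,Q,P)$ by
\[
(T^\top AT^{-\top},\ T^\top B,\ T^{-1}QT^{-\top},\ T^\top PT)
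\]
changes $\mN_B$ and $\mN_{B\Pi}$ by the same congruence. We may thus assume that
\[
P=\diag(P_1,0),\qquad BB^\top=\diag(B_1B_1^\top,I_r),\qquad B\Pi B^\top=\diag(0,I_r),
\]
with $P_1\succ0$. Put $C=\diag(B_1B_1^\top,0)$, so that $\mN_B=\mN_{B\Pi}+C$, and let $Q_1=Q_{11}+A_{21}^\top A_{21}\succ0$. For symmetric $Y$ and real $\tau$, a Schur complement shows that
\begin{equation}
\mN_{B\Pi}(\diag(Y,0))+\tau C\succeq0\iff\He(A_{11}Y)+YQ_1Y\preceq\tau B_1B_1^\top,
\label{schur}
\end{equation}
and the same holds with strict inequalities. By (F2), there is $Z\succeq0$ with
\begin{equation}
\He(A_{11}Z)-ZQ_1Z+B_1B_1^\top=0.
\label{filter}
\end{equation}
Let $t=\lambda_{\max}((P_1+Z)^{-1}Z)\in[0,1)$.

\emph{Case 1: $t\ge\theta$.} By \eqref{schur} and \eqref{filter}, $\mN_B(\diag(-Z,0))\succeq0$. The matrix
\[
\tilde P=tP+(1-t)\diag(-Z,0)=\diag\bigl(t(P_1+Z)-Z,\,0\bigr)
\]
is positive semidefinite, and its kernel has dimension larger than $r$. Concavity gives $\mN_B(\tilde P)\succeq\theta\mN_B(P)\succ0$. The induction hypothesis applied to $\tilde P$ proves the claim.

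\emph{Case 2: $t<\theta$.} Let $A_Z=A_{11}-ZQ_1$ and $Y=P_1+Z\succ0$. From \eqref{filter} and the strict form of \eqref{schur},
\begin{gather*}
\He(A_ZZ)+B_1B_1^\top+ZQ_1Z=0,\\
\He(A_ZY)+YQ_1Y=\He(A_{11}P_1)+P_1Q_1P_1-B_1B_1^\top\prec0.
\end{gather*}
Hence $A_Z$ is Hurwitz. Consider the system
\[
\Psi(s)=Q_1^{1/2}(sI-A_Z)^{-1}\bigl[B_1\ \ ZQ_1^{1/2}\bigr],
\]
which is familiar from normalized coprime factorizations \cite{GM}. By the two relations above, its controllability Gramian is $Z$ and its observability Gramian is at most $Y^{-1}$. Thus (F4) gives $\|\Psi\|_\infty^2\le4n^2t<1-\theta$. With $\mu=\theta/(1-\theta)$, (F3) provides $P_0\succ0$ such that
\begin{equation}
\He(A_ZP_0)+B_1B_1^\top+ZQ_1Z+(1+\mu)P_0Q_1P_0\prec0.
\label{brl}
\end{equation}
The left-hand side equals
\[
\He(A_{11}P_0)+B_1B_1^\top+\mu P_0Q_1P_0+(Z-P_0)Q_1(Z-P_0).
\]
Drop the last term, multiply by $\mu$, and apply \eqref{schur} with $\tau=-\mu$. This gives $\mN_{B\Pi}(\diag(\mu P_0,0))\succeq\mu C$. The matrix $P'=\theta P+(1-\theta)\diag(\mu P_0,0)\succeq0$ has rank $n-r$, and by concavity
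\[
\mN_{B\Pi}(P')\succeq\theta\bigl(\mN_B(P)-C\bigr)+(1-\theta)\mu C=\theta\mN_B(P).
\]
Since $r<m$, the induction is complete.
\end{proof}

To apply the lemma, we measure the correlation between the input and state data by
\[
\varrho=\|(XX^\top)^{-1/2}XU^\top(UU^\top)^{-1/2}\|.
\]
Assumption~\ref{assdata} implies $\varrho<1$.

\begin{thm}
\label{thmmulti}
Let Assumption~\ref{assdata} hold, and put
\[
q=\frac{1+\varrho}{1-\varrho}\,(4n^2+1)^m.
\]
If the LMIs \eqref{lmi} are feasible with $q\Theta$ in place of $\Theta$, then the statements of Theorem~\ref{thmmain} hold for $\Theta$. From any solution of these LMIs, a solution of \eqref{lmi} and \eqref{rank} is obtained by solving at most $m$ Riccati equations \eqref{filter} and at most one LMI \eqref{brl}, all in unknowns of size at most $n\times n$.
\end{thm}
\begin{proof}
Let $Q=(XX^\top)^{-1}$, $V=(UU^\top)^{1/2}$ and $\Phi_0=\diag(Q,V^{-2})$. By the definition of $\varrho$,
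\begin{equation}
\Phi_0/(1+\varrho)\preceq\Phi\preceq\Phi_0/(1-\varrho).
\label{sandwich}
\end{equation}
Define $\mN$ with $A=\hat A$ and this $Q$, and let $B=\hat BV$. Completing the square gives
\begin{align*}
\mS_0(P,F)&:=-\He(\hat AP+\hat BF)-G^\top\Phi_0G\\
&\phantom{:}=\mN_B(P)-(V^{-1}F+B^\top)^\top(V^{-1}F+B^\top).
\end{align*}
By Lemma~\ref{lemdata}(i), there are $P\succeq0$ and $F$ with $\mS(P,F)-\hat W\hat W^\top\succ q\Theta-\hat W\hat W^\top\succeq qS$. The first inequality in \eqref{sandwich} yields
\[
\mN_B\Bigl(\frac P{1+\varrho}\Bigr)\succeq\mS_0\Bigl(\frac P{1+\varrho},\frac F{1+\varrho}\Bigr)\succ\frac{qS}{1+\varrho}\succeq0.
\]
Apply Lemma~\ref{lemreduce} to $P/(1+\varrho)$, and put $F'=-V\Pi B^\top$. Then $\rank P'+\rank F'\le n$ and
\[
\mS_0(P',F')=\mN_{B\Pi}(P')\succ S/(1-\varrho).
\]
By the second inequality in \eqref{sandwich},
\[
\mS\bigl((1-\varrho)P',(1-\varrho)F'\bigr)\succeq\hat W\hat W^\top+(1-\varrho)\mS_0(P',F')\succ\Theta.
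\]
Lemma~\ref{lemdata}(i) now provides $\Lambda$. The number of equations is read off from the proof of Lemma~\ref{lemreduce}.
\end{proof}

This allows a comparison with designs that know the graph and tune each agent separately.

\begin{cor}
\label{cor}
Let Assumption~\ref{assdata} hold. If some gains $K_1,\ldots,K_N$ synchronize $\Sigma(q\Theta)$ quadratically on some graph, then the construction of Theorems~\ref{thmmulti} and~\ref{thmmain} solves Problem~\ref{pr}. In particular, it does so if $\Theta=0$ and the agents are stabilizable.
\end{cor}
\begin{proof}
The first diagonal block of $A_c\mathbf P$ has the form $AP+BF$, where $P\succ0$ and $F$ do not depend on $(A,B)$. By Lemma~\ref{lemdata}, the LMIs \eqref{lmi} are feasible with $q\Theta$, and Theorem~\ref{thmmulti} applies. If $\Theta=0$, then $\Sigma(q\Theta)$ is a single pair. Any stabilizing gain synchronizes it quadratically on the path with one follower.
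\end{proof}

The last statement covers the setting of \cite[Theorem~2]{LM24}.

\section{EXAMPLES}
\label{secex}

Both examples can be verified by hand. In the first one, independence of the graph costs no noise tolerance. In the second one, it costs a factor of order $n^2$.

\subsection{Double integrators}

Let $n=2$, $m=1$, $D=I_3$ and $\Theta=\vartheta I_2$, and take
\[
\dot X=\begin{bmatrix}0&1&0\\0&0&1\end{bmatrix},\qquad
\Lambda=\frac12\begin{bmatrix}1&-1\\-1&1\\0&-2\end{bmatrix}.
\]
The set $\Sigma(\Theta)$ is the ball of radius $\sqrt\vartheta$ around the double integrator. We have $\He(\dot X\Lambda)+\Lambda^\top\Lambda=-\frac12I$, and both $X\Lambda\succeq0$ and $U\Lambda$ have rank one. By Theorem~\ref{thmmain}, a positive multiple of $[1\ \ 1]$ solves Problem~\ref{pr} for every $\vartheta<\frac12$.

No quadratically synchronizing gains tolerate more noise, on any graph. As in Corollary~\ref{cor}, they would make \eqref{lmi} feasible. With the unit vectors $e_1,e_2$, the upper block $C=P+e_2e_1^\top$ of $\Lambda+\dot X^\top$ would then satisfy $\|C\|^2<1-\vartheta$ for some $P\succeq0$. However,
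\[
2\sqrt2\,\|C\|\ge e_2^\top C\one+\one^\top Ce_1=2+\one^\top P\one\ge2,
\]
so $\vartheta<\frac12$. In contrast, Proposition~\ref{propfail} shows that designs with a block diagonal Lyapunov matrix fail on large complete graphs for every $\vartheta>0$.

\subsection{Sharpness of the dimension factor}

\begin{prop}
\label{propsharp}
For every $n$, there are single-input data with $\varrho=0$ and a bound $\Theta$ satisfying Assumption~\ref{assdata} such that the LMIs \eqref{lmi} are feasible with $(n^2/26)\Theta$ in place of $\Theta$, while the statements of Theorem~\ref{thmmain} fail for $\Theta$.
\end{prop}
\begin{proof}
For $j=1,\ldots,n$, let $\omega_j=100^j$. Put $\Omega=\diag(\omega_j)$, $J=\diag((-1)^j)$, $b=\Omega\one$ and $h=\one^\top/n$. Define
\[
\hat A=-\Omega+bh,\qquad\hat B=b,\qquad Q=h^\top h+\eta I,\qquad\Theta=\tfrac{26}5Jbb^\top J,
\]
with $\eta>0$ to be chosen. The data are $D=\diag(Q^{-1/2},1)$ and $\dot X=[\hat A\ \ \hat B]D$. Thus $\varrho=0$, $\hat W=0$ and $\Phi=\diag(Q,1)$.

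For imaginary $s\ne0$, the curve $\tau\mapsto\tau/(s+\tau)$, $\tau\ge0$, starts at zero and has length $\pi/2$. Pairing consecutive terms therefore gives
\[
\bigl|n\,h(sI+\Omega)^{-1}Jb\bigr|=\Bigl|\sum_{j=1}^n(-1)^j\frac{\omega_j}{s+\omega_j}\Bigr|\le\frac\pi2.
\]
Since $\pi^2/10<1$, (F3) provides $P\succ0$ with
\[
-\He(\Omega P)+2Ph^\top hP+\tfrac{n^2}5Jbb^\top J\prec0.
\]
For small $\eta$, this yields $\mS(P,-hP)\succ(n^2/26)\Theta$, which is the first claim.

Now let $(P,F)$ be any pair with $P$ symmetric and $\mS(P,F)\succ\Theta$. Completing the squares in $hP$ and in $F$ gives $\He(\Omega P)+2bb^\top\succ\Theta$. Hence $P\succ\frac{26}5JCJ-2C$, where $C_{ij}=\omega_i\omega_j/(\omega_i+\omega_j)$ solves $\He(\Omega C)=bb^\top$. The matrix $2\Omega^{-1/2}C\Omega^{-1/2}$ has unit diagonal, and its other entries are at most $2\cdot10^{-|i-j|}$. By Gershgorin's theorem, $\frac5{18}\Omega\preceq C\preceq\frac{13}{18}\Omega$, and so $P\succ0$. The rank condition would then force $F=0$, and $\hat A$ would be Hurwitz. This contradicts $\hat A\one=0$.
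\end{proof}

For $m=1$ and $\varrho=0$, the best possible factor in Theorem~\ref{thmmulti} thus lies between $n^2/26$ and $4n^2+1$.

\section{CONCLUSIONS}
\label{secconc}

We have shown that adding a rank condition to the single-agent LMI turns noisy data of full rank into one static gain that, up to a coupling strength, synchronizes identical agents on all graphs rooted at the leader. For shared gains and common quadratic Lyapunov functions with a margin in the noise bound, the condition is also necessary. It is decided exactly for one input, and it is solved for several inputs at the price of a factor that does not involve the network. Three questions remain open: whether the exact condition can be decided efficiently for $m>1$, whether the factor must grow exponentially with $m$, and whether the necessity in Theorem~\ref{thmmain} extends to gains that differ among the agents.

\begin{thebibliography}{99}

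\bibitem{ZLD} H. Zhang, F. L. Lewis, and A. Das, ``Optimal design for synchronization of cooperative systems: State feedback, observer and output feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~8, 2011.

\bibitem{DPT} C. De Persis and P. Tesi, ``Formulas for data-driven control: Stabilization, optimality, and robustness,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~3, 2020.

\bibitem{LM22} V. G. Lopez and M. A. M\"uller, ``On a continuous-time version of Willems' lemma,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2022.

\bibitem{WCM} H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, ``From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~1, 2022.

\bibitem{BDT} A. Bisoffi, C. De Persis, and P. Tesi, ``Data-driven control via Petersen's lemma,'' \emph{Automatica}, vol.~145, 2022.

\bibitem{LM24} V. G. Lopez and M. A. M\"uller, ``Data-based system representation and synchronization for multiagent systems,'' arXiv:2404.13937, 2024.

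\bibitem{LC} Y. Li and M. K. Camlibel, ``Data-driven synchronization for network systems with noiseless data,'' arXiv:2512.06136, 2025.

\bibitem{CJL} Z. Chang, J. Jiao, and Z. Li, ``Localized data-driven consensus control,'' arXiv:2401.12707, 2024.

\bibitem{Liu} W. Liu, Y. Li, J. Sun, G. Wang, K. You, L. Xie, and J. Chen, ``Data-driven internal model control for output regulation,'' arXiv:2505.09255, 2025.

\bibitem{Choi} H. H. Choi, ``LMI-based sliding surface design for integral sliding mode control of mismatched uncertain systems,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~4, 2007.

\bibitem{Pet} I. R. Petersen, ``A stabilization algorithm for a class of uncertain linear systems,'' \emph{Syst. Control Lett.}, vol.~8, no.~4, 1987.

\bibitem{ZDG} K. Zhou, J. C. Doyle, and K. Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.

\bibitem{Glo} K. Glover, ``All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds,'' \emph{Int. J. Control}, vol.~39, no.~6, 1984.

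\bibitem{FF} M. E. Fisher and A. T. Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~54, no.~4, 1958.

\bibitem{YKU} K.-K. D. Young, P. V. Kokotovi\'c, and V. I. Utkin, ``A singular perturbation analysis of high-gain feedback systems,'' \emph{IEEE Trans. Autom. Control}, vol.~22, no.~6, 1977.

\bibitem{GM} K. Glover and D. McFarlane, ``Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~34, no.~8, 1989.

\end{thebibliography}

\end{document}
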